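\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Mixing Condition For Exponential Inequalities On Spatial Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which mixing rates force bounded random fields on $\Z^N$ to concentrate like independent variables. The mixing coefficients range over arbitrary pairs of index sets. For non-decreasing $g\ge1$, the bound $\alpha(k)\le e^{-g(k)}$ implies Hoeffding's inequality for all bounded centered fields, up to a constant in the exponent, if and only if $\sum_k g(k)^{-1/N}<\infty$. The counterexamples obey the same bound for the interlaced maximal correlation. If $g(k)/\log k\to\infty$, a Bernstein inequality holds on cubes of side $L$ with the factor $(\sum_{k\le L}g(k)^{-1/N})^N$ in its linear term. For $g(k)=k^N(\log ek)^\gamma$ with $0\le\gamma\le N$, this factor has the optimal order even among strictly stationary fields.
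\end{abstract}

\section{Introduction}

The inequalities of Bernstein and of \cite{hoeffding} say that the mean of $\mathbf n$ independent bounded variables deviates from its expectation by a fixed amount with a probability which is exponentially small in $\mathbf n$. Their known extensions to $\alpha$-mixing variables lose a factor which grows with the sample size. We ask how large this factor has to be on a spatial lattice, and for which mixing rates it disappears.

For bounded sequences with exponentially decreasing mixing coefficients, \cite{mpr} prove a Bernstein inequality with the factor $\log\mathbf n\log\log\mathbf n$ in the linear term. \cite{adamczak} obtains the factor $\log\mathbf n$ for geometrically ergodic Markov chains. \cite{brycdembo} prove the large deviation principle for stationary sequences which mix faster than $\exp(-k(\log k)^{1+\delta})$ for some $\delta>0$. Their counterexamples at the exponential rate are $\phi$-mixing, so the means in these examples still converge exponentially fast (\cite{schonmann}).

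On $\Z^N$, \cite{vkf} study bounded, not necessarily stationary fields whose coefficient $\alpha(k)$ controls all pairs of index sets at distance at least $k$, whatever their size or shape. For exponential mixing and rectangles with $\mathbf n$ points and comparable sides, their Corollary~3.3 has a factor of order $\mathbf n^{N/(N+1)}(\log\mathbf n)^N$. In the same setting, \cite{krebs} adapts the Cantor-type blocking of \cite{mpr} and obtains the large deviation speed $\mathbf n^{1/N}/(\log\mathbf n)^2$. Inequalities without any loss are available under hypotheses of another kind, on conditional expectations or on finitary codings, see \cite{dedecker} and \cite{cgt}. For strictly stationary fields, the unrestricted $\alpha$-mixing condition is equivalent to the decay of the interlaced maximal correlation (\cite{bradley93}). A stationary counterexample therefore has to decorrelate even very rare events on interlaced sets.

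We show that, for $\alpha(k)\le e^{-g(k)}$ with non-decreasing $g\ge1$, the deciding quantity is
\begin{equation}\label{defF}
F(x)=\sum_{1\le k\le x}g(k)^{-1/N}.
\end{equation}
If $g(k)/\log k\to\infty$, bounded fields satisfy a Bernstein inequality on cubes of side $L$ with the factor $F(L)^N$ (Theorem~\ref{thmUpper}). The main result is that the loss can be removed for all bounded fields if and only if $F$ is bounded (Theorem~\ref{thmCriterion}). This criterion needs no further regularity of $g$, and it does not change when $\alpha$ is replaced by the interlaced maximal correlation. For instance, in the plane the mixing rate $\exp(-k^2\log^2k)$ is too slow, whereas $\exp(-k^2\log^{2+\delta}k)$ suffices.

The general counterexample is not claimed to be stationary. If $g(k)/k^N$ is non-decreasing, we also construct a strictly stationary field (Theorem~\ref{thmStationary}). It shows that the order $F(L)^N$ is optimal for $g(k)=k^N(\log ek)^\gamma$, $0\le\gamma\le N$. The case $N=1$, $\gamma=0$ is a stationary binary sequence of mean at most $1/2$, with exponentially decreasing interlaced maximal correlation, in which a run of $\mathbf n$ ones has probability at least $\exp(-C\mathbf n/\log\mathbf n)$. As in the corollary of \cite{vkf}, our quadratic term has the order of the squared uniform bound. We do not study the dependence on the true variance.

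Section~\ref{secDef} fixes the notation. Section~\ref{secUpper} contains the upper bound, and Section~\ref{secLower} the lower bounds, which are the main contribution. Three classical results used in the proofs are stated in the Appendix.

\section{Definitions and Notation}\label{secDef}

Let $d_\infty$ be the distance, between points or between sets, given by the maximum norm on $\Z^N$. Put $e_N=(1,\ldots,1)$ and $\Lambda_L=\{1,\ldots,L\}^N$. For a real-valued random field $Z=\{Z(s):s\in\Z^N\}$ we write $S(D)=\sum_{s\in D}Z(s)$ and $\cF(I)=\sigma(Z(s):s\in I)$. A field which is defined on a cube is extended by zero.

For two $\sigma$-algebras $\cF$ and $\cG$ let
\[
\alpha(\cF,\cG)=\sup_{E\in\cF,\,E'\in\cG}|\p(E\cap E')-\p(E)\p(E')|,\qquad
\rho(\cF,\cG)=\sup|\Cov(f_1,f_2)|,
\]
where the second supremum is over $f_1\in L^2(\cF)$ and $f_2\in L^2(\cG)$ of variance at most one. The mixing coefficients of $Z$ are
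\[
\alpha(k)=\sup_{d_\infty(I,J)\ge k}\alpha(\cF(I),\cF(J)),\qquad
\rho(k)=\sup_{d_\infty(I,J)\ge k}\rho(\cF(I),\cF(J)),\qquad k\in\N.
\]
The first is the coefficient of \cite{vkf}. The second is the interlaced maximal correlation, often written $\rho^*$. Clearly $\alpha(k)\le\rho(k)$.

A \emph{rate} is a non-decreasing function $g:\N\to[1,\infty)$, and $F$ is defined by \eqref{defF}. Note that
\begin{equation}\label{trivialF}
Lg(L)^{-1/N}\le F(L)\le L.
\end{equation}
If $\mu$ is the law of a field, we write $\rho_\mu(k)$ for its coefficient and $\mu(f)$ for the integral of $f$. Inequalities between measures hold event by event. The letter $C$ denotes constants which may change from line to line.

\section{An exponential inequality for \texorpdfstring{$\alpha$}{alpha}-mixing processes with a general rate}\label{secUpper}

\begin{theorem}[Bernstein inequality]\label{thmUpper}
Let $g$ be a rate with $g(k)/\log k\to\infty$. Let $Z$ be centered with $|Z(s)|\le B$ and $\alpha(k)\le c_0e^{-g(k)}$ for all $s$ and $k$. Then for all $L\in\N$, all non-empty $D\subseteq\Lambda_L$ and all $\epsilon>0$
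\[
\p(|S(D)|\ge\epsilon)\le2\exp\left\{-\frac{c\,\epsilon^2}{B^2|D|+B\epsilon F(L)^N}\right\},
\]
where $c>0$ depends only on $N$, $g$ and $c_0$.
\end{theorem}

\begin{proof}
We remove corridors on successive scales, as in \cite{mpr}. Their position is averaged out with H\"older's inequality, in the spirit of the fractional covers of \cite{janson}.

Assume $B=1$. Let $j_0$ and $j_1$ be the least non-negative integers with $2^{j_0}\ge F(L)$ and $2^{j_1}\ge L$. Then $j_0\le j_1$ and $2^{j_0}\le2g(1)F(L)$. Put $\ell_{j_0-1}=2^{j_0}$, $\beta_*=2^{-(j_0+2)N}$ and
\[
\ell_j=2^{j_0}\lceil g(2^j)^{1/N}\rceil,\qquad\theta_j=(1+2^j/\ell_{j-1})^{-N},\qquad j_0\le j\le j_1.
\]
We have $\beta_*\ell_j^N\le g(2^j)/2$, and $\ell_{j_1}\ge L$ by \eqref{trivialF}. Since $2^{i-1}g(2^i)^{-1/N}\le F(2^i)-F(2^{i-1})$ for $i\ge0$,
\begin{equation}\label{thetaProduct}
\sum_{j=j_0}^{j_1}\frac{2^j}{\ell_{j-1}}\le1+\frac{4F(L)}{2^{j_0}}\le5,\qquad\text{hence}\qquad\prod_{j=j_0}^{j_1}\theta_j^{-1}\le e^{5N}.
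\end{equation}
Let $\phi_j(\beta)\ge0$ be the supremum of $|D|^{-1}\log\E e^{\beta S(D)}$ over the non-empty subsets $D$ of translates of $\Lambda_{\ell_j}$. We claim that, if $\tau=\beta/\theta_j$ satisfies $|\tau|\le\beta_*$, then
\begin{equation}\label{recursion}
\phi_j(\beta)\le\phi_{j-1}(\tau)+4c_0\tau^2\ell_j^Ne^{-g(2^j)/2}.
\end{equation}

Fix such a set $D$. Arrange translates of $\Lambda_{\ell_{j-1}}$ periodically, with period $\ell_{j-1}+2^j$ in each direction, and let $D'$ be the part of $D$ which they cover. Every site is covered for the fraction $\theta_j$ of the shifts of this arrangement. So $\beta S(D)$ is the average of $\tau S(D')$ over the shifts. By H\"older's inequality, $\log\E e^{\beta S(D)}$ is at most the average of $\log\E e^{\tau S(D')}$.

For a given shift, let $D_1,\ldots,D_r$ be the parts of $D'$ in the different cubes, and put $\xi_i=e^{\tau S(D_i)}$. These parts have mutual distances at least $2^j$. Apply Proposition~\ref{propCov} to $\xi_1\cdots\xi_{i-1}-1$ and $\xi_i-1$, and use $|e^x-1|\le|x|e^{|x|}$. This gives
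\begin{align*}
\E\prod_i\xi_i-\prod_i\E\xi_i&=\sum_{i=2}^r\Cov(\xi_1\cdots\xi_{i-1},\xi_i)\prod_{l>i}\E\xi_l\\
&\le4\alpha(2^j)\tau^2|D|^2e^{|\tau||D|}\le4c_0\tau^2|D|\,\ell_j^Ne^{-g(2^j)/2}.
\end{align*}
As $\E\xi_i\ge1$, taking logarithms proves \eqref{recursion}.

On the smallest scale $|\tau S(D)|\le1$ whenever $|\tau|\le\beta_*$. From $e^x\le1+x+x^2$ for $|x|\le1$ and Proposition~\ref{propCov} we get
\[
\phi_{j_0-1}(\tau)\le\tau^2\Big(1+4\sum_{s\ne0}\alpha(d_\infty(s,0))\Big)\le C\tau^2.
\]
Moreover, $\ell_j^N\le2^{(j+1)N}g(2^j)$ for $j\ge j_0$, and $\sum_{j\ge0}2^{jN}g(2^j)e^{-g(2^j)/2}<\infty$. We iterate \eqref{recursion}, which \eqref{thetaProduct} permits for $|\beta|\le e^{-5N}\beta_*$. We obtain a constant $C_1=C_1(N,g,c_0)$ such that
\[
\log\E e^{\beta S(D)}\le C_1\beta^2|D|\qquad\text{for }D\subseteq\Lambda_L,\quad|\beta|\le\frac1{C_1F(L)^N}.
\]
Markov's inequality with $\beta=\pm\epsilon/(2C_1|D|+C_1\epsilon F(L)^N)$ completes the proof.
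\end{proof}

\section{Lower bounds for mixing processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{secLower}

Both of our constructions use a random set which contains a given set $A$ with probability roughly $e^{-p(A)}$. To keep the maximal correlation small, the cost $p$ of a union of two distant sets must either equal the sum of their costs, or exceed half of this sum by a large amount. We take the least cost function of this kind.

Let $G:\N\to(0,\infty)$ be non-decreasing, let $\kappa>0$, and put
\[
\psi_d(x)=\min\{x,\ x/2+G(d)\}.
\]
Define $p$ on the finite subsets of $\Z^N$ by $p(\emptyset)=0$, $p(\{b\})=\kappa$ and, for $|A|\ge2$,
\[
p(A)=\max\left\{p(A_1),\ p(A_2),\ \psi_{d_\infty(A_1,A_2)}\big(p(A_1)+p(A_2)\big)\right\},
\]
where the maximum also runs over all partitions of $A$ into two non-empty sets $A_1,A_2$. The exponent $1/N$ enters in part (b) of the next lemma, through the Brunn--Minkowski inequality.

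\begin{lemma}\label{lemCost}
(a) The function $p$ is non-decreasing. For disjoint non-empty sets $A,A'$ at distance $d$,
\begin{equation}\label{costBounds}
\psi_d(p(A)+p(A'))\le p(A\cup A')\le p(A)+p(A').
\end{equation}
Furthermore, $p(A)\le\kappa|A|$, with equality if $\kappa|A|\le2G(1)$.

(b) Let $\eta\in[0,1]$ and $\kappa^{-1/N}=\sigma_1\le\ldots\le\sigma_\ell$. Assume that $\sigma_r\le r\sigma_1$ and $\sigma_r-\sigma_{r-1}\le(4G(r))^{-1/N}$ for $2\le r\le\ell$. Assume also that, whenever $1\le d<r\le\ell$,
\begin{equation}\label{alternative}
\sigma_r^N\le\tfrac32\sigma_d^N\qquad\text{or}\qquad G(d)\le\eta G(r).
\end{equation}
Then $p(\Lambda_R)\le R^{\eta N}(R+\ell)^N/\sigma_\ell^N$ for all $R\in\N$.
\end{lemma}

\begin{proof}
(a) Monotonicity and the first inequality in \eqref{costBounds} hold by definition. The function $\psi_d(x)$ is non-decreasing in both arguments and at most $x$. So the first inequality remains true if the distance exceeds $d$ or if one of the sets is empty.

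We prove $p(D)\le p(D\cap A)+p(D\setminus A)$ by induction on $|D|$, the case $|D|\le1$ being trivial. Partition $D$ into non-empty sets $D_1,D_2$ at distance $d$. Each $p(D_i)$ satisfies the required bound by induction and monotonicity. Since $\psi_d$ is concave and vanishes at zero, it is subadditive. Hence
\begin{align*}
\psi_d(p(D_1)+p(D_2))&\le\psi_d\big(p(D_1\cap A)+p(D_2\cap A)\big)+\psi_d\big(p(D_1\setminus A)+p(D_2\setminus A)\big)\\
&\le p(D\cap A)+p(D\setminus A).
\end{align*}
This proves \eqref{costBounds}. The last assertion follows by induction, as $\psi_d(x)=x$ for $x\le2G(1)$.

(b) For non-empty $A$ put
\[
v_r(A)=\vol(A+[0,r]^N),\qquad v(A)=\min_{1\le r\le\ell}v_r(A)/\sigma_r^N,\qquad\bar p(A)=|A|^\eta v(A).
\]
It suffices to prove $p\le\bar p$. The function $\bar p$ is non-decreasing, and it is at least $\kappa$ on singletons. By induction we only have to check that
\begin{equation}\label{supersolution}
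\psi_d(\bar p(A)+\bar p(A'))\le\bar p(D)
\end{equation}
when $D$ is the union of disjoint non-empty sets $A,A'$ at distance $d$.

Let $r$ attain the minimum in $v(D)$. If $r\le d$, then $v_r(D)=v_r(A)+v_r(A')$. So $v(D)\ge v(A)+v(A')$, which gives \eqref{supersolution}.

Let $r>d$. By Proposition~\ref{propBM},
\[
\sigma_rv(D)^{1/N}=v_r(D)^{1/N}\ge v_{r-1}(D)^{1/N}+1\ge\sigma_{r-1}v(D)^{1/N}+1.
\]
Consequently $G(d)\le G(r)\le v(D)/4\le\bar p(D)/4$. In the first case of \eqref{alternative} we use
\[
\sigma_d^N(v(A)+v(A'))\le v_d(D)\le v_r(D)=\sigma_r^Nv(D)
\]
to obtain $\frac12(\bar p(A)+\bar p(A'))\le\frac34\bar p(D)$, and \eqref{supersolution} follows. In the second case $G(d)\le\eta\bar p(D)/4$. The concavity of $x^\eta$ and the monotonicity of $v$ give
\[
\tfrac12(\bar p(A)+\bar p(A'))\le2^{-\eta}\bar p(D)\le(1-\eta/2)\bar p(D),
\]
and \eqref{supersolution} follows again.
\end{proof}

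We turn $p$ into a probability law by inclusion and exclusion. This way of building an extremal law from its inclusion probabilities is familiar from \cite{shearer}.

\begin{lemma}\label{lemSet}
Let $m=R^N$, $\lambda\ge2\log(4m)$ and $u(A)=e^{-p(A)-\lambda|A|}$. There is a random set $Y\subseteq\Lambda_R$ such that for all $A\subseteq\Lambda_R$
\begin{equation}\label{lawY}
\p(Y\supseteq A)=u(A),\qquad\p(Y=A)\ge(1-me^{-\lambda})u(A),
\end{equation}
and whose indicator field satisfies $\rho(d)\le e^{-G(d)}$ for all $d\in\N$.
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{moebius}
\p(Y=A)=\sum_{A\subseteq D\subseteq\Lambda_R}(-1)^{|D\setminus A|}u(D).
\end{equation}
Since $u(D)\le u(A)e^{-\lambda|D\setminus A|}$, this is at least $u(A)(2-(1+e^{-\lambda})^m)\ge0$. M\"obius inversion shows that the total mass is $u(\emptyset)=1$ and that $\p(Y\supseteq A)=u(A)$. A union bound over the points outside $A$ gives the second part of \eqref{lawY}. In particular, $\p(Y=A)\ge u(A)/2$.

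Let $I,J\subseteq\Lambda_R$ have distance at least $d$, and let $f_1(Y\cap I)$ and $f_2(Y\cap J)$ have $L^2$-norm one. We expand
\[
f_1(Y\cap I)=\sum_{A\subseteq I}\hat f_1(A)1_{\{Y\supseteq A\}},\qquad\hat f_1(A)=\sum_{D\subseteq A}(-1)^{|A\setminus D|}f_1(D),
\]
and likewise for $f_2$. For $D\subseteq A$ we have $f_1(D)^2\le2/u(D)\le2/u(A)$. Thus $|\hat f_1(A)|\le2^{|A|}(2/u(A))^{1/2}$. Now
\[
\Cov(f_1,f_2)=\sum_{\emptyset\ne A\subseteq I}\ \sum_{\emptyset\ne A'\subseteq J}\hat f_1(A)\hat f_2(A')\big(u(A\cup A')-u(A)u(A')\big).
\]
The last factor vanishes if $p(A\cup A')=p(A)+p(A')$. Otherwise \eqref{costBounds} forces $p(A\cup A')\ge(p(A)+p(A'))/2+G(d)$, and the factor lies between $0$ and
\[
u(A\cup A')\le\sqrt{u(A)u(A')}\,e^{-G(d)}e^{-\lambda(|A|+|A'|)/2}.
\]
Therefore
\[
|\Cov(f_1,f_2)|\le2e^{-G(d)}\big((1+2e^{-\lambda/2})^m-1\big)^2\le2(\sqrt e-1)^2e^{-G(d)}\le e^{-G(d)}.\qedhere
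\]
\end{proof}

We apply these lemmas to blocks. Given a rate $g$ and $w\in\N$, divide $\Lambda_{Rw}$ into the blocks $w(b-e_N)+\Lambda_w$, $b\in\Lambda_R$. From now on we take
\[
G(d)=2g(2dw).
\]
The monotonicity of $g$ gives
\begin{equation}\label{blockSum}
\sum_{r=r_1}^{r_2}(4G(r))^{-1/N}\ge\frac{F(2r_2w)-F(2r_1w)}{16w},\qquad1\le r_1\le r_2.
\end{equation}
Suppose that the values of a field on block $b$ are functions of $1_{\{b\in Y\}}$ and of a random element $U_b$, where $Y$ and all the $U_b$ are independent. Two sets of sites at distance at least $k\ge w$ meet disjoint families of blocks, and the distance $d$ of these families in $\Lambda_R$ satisfies $k\le2dw$. By Lemma~\ref{lemSet} and Proposition~\ref{propCF}, such a field has
\begin{equation}\label{longRange}
\rho(k)\le e^{-2g(k)}\qquad\text{for }k\ge w.
\end{equation}
What remains in each construction is to control index sets which meet the same blocks.

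\begin{theorem}[The sharp mixing condition]\label{thmCriterion}
For every $N\in\N$ and every rate $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{k=1}^\infty g(k)^{-1/N}<\infty$.
\item[(ii)] There is a $c>0$ such that every centered field with $|Z(s)|\le B$ and $\alpha(k)\le e^{-g(k)}$ for all $s$ and $k$ satisfies
\[
\p(|S(D)|\ge\epsilon)\le2\exp\left\{-\frac{c\,\epsilon^2}{B^2|D|}\right\}
\]
for all finite non-empty $D\subseteq\Z^N$ and all $\epsilon>0$.
\item[(iii)] Every centered $\{-1,1\}$-valued field with $\rho(k)\le e^{-g(k)}$ for all $k$ satisfies
\[
\limsup_{L\to\infty}L^{-N}\log\p\big(S(\Lambda_L)=L^N\big)<0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), \eqref{trivialF} gives $g(k)\ge(k/F(\infty))^N$. So Theorem~\ref{thmUpper} applies after a translation. It yields (ii), because only $\epsilon\le B|D|$ matters. Clearly (ii) implies (iii). We now assume $F(\infty)=\infty$ and refute (iii).

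Fix an integer $M\ge2$ and put $\delta=M^{-2}$. For $0\le j\le M$ let $\nu_j$ be the law of independent signs with mean $j/M$, on the set of sites under consideration. At a single site, the density $d\nu_j/d\nu_{j-1}$ is at most $2$, and its second moment under $\nu_{j-1}$ is
\begin{equation}\label{chi}
1+\frac1{M^2-(j-1)^2}\le e^{\chi_j},\qquad\text{where }\chi_j=\frac1{M(M-j+1)}.
\end{equation}
Starting from $\nu_0$, we raise the weights of $\nu_1,\ldots,\nu_M$ one after the other. The component $\nu_{j-1}$ conceals the correlations which the component $\nu_j$ would create. For a law $\mu$ on a cube we write $\Theta(\mu)=\sup_ke^{g(k)}\rho_\mu(k)$.

\emph{Step 1: passing to a larger cube.} Let $w\ge4$ and put
\[
V=w^N,\quad R=w^2,\quad m=R^N,\quad\zeta=me^{-\delta V},\quad\Delta(w)=\min\Big\{\frac12,\ \delta\,\frac{F(w^2)-F(4w)}{16}\Big\}.
\]
Assume $\delta V\ge2\log(4m)$, so that $\zeta\le1/16$. Let $\mu$ be a law on $\{-1,1\}^{\Lambda_w}$ and let $x,y\ge0$ satisfy
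\begin{equation}\label{stepHyp}
\Theta(\mu)\le1,\qquad\mu\ge e^{-yV}\nu_{j-1},\qquad\mu\ge e^{-xV}\nu_j,\qquad x\ge y+\chi_j+3\delta.
\end{equation}
We construct a law $\mu^+$ on $\{-1,1\}^{\Lambda_{w^3}}$ which has the marginal $\mu$ on every block and satisfies
\begin{gather}
\mu^+\ge(1-\zeta)\mu^{\otimes m},\label{stepA}\\
\mu^+\ge e^{-x^+mV}\nu_j\quad\text{with }x^+=x-\delta\Delta(w)/2+2^N/w,\label{stepB}\\
\Theta(\mu^+)\le\max\{1/2,\ \Theta(\mu)+20\zeta\}.\label{stepC}
\end{gather}

Put $q=e^{-xV}$ and write $\mu=q\nu_j+(1-q)\mu'$ with a probability measure $\mu'$. For $A\subseteq\Lambda_R$, let $\mu_A$ be the product over the blocks with factor $\nu_j$ for $b\in A$ and factor $\mu'$ for $b\notin A$. Take $Y$ from Lemma~\ref{lemSet} with $\kappa=\delta V$ and $\lambda=(x-\delta)V$, and set
\[
\mu^+=\sum_A\p(Y=A)\mu_A.
\]
The block marginals are $\mu$ because $u(\{b\})=q$. The measure $\mu^{\otimes m}$ is the analogous mixture for a set $Y_0$ which contains each point independently with probability $q$. Since $u(A)\ge q^{|A|}\ge\p(Y_0=A)$ and $me^{-\lambda}\le\zeta$, \eqref{lawY} gives \eqref{stepA}.

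Apply Lemma~\ref{lemCost}(b) with $\eta=0$, $\ell=w$, $\sigma_1=\kappa^{-1/N}$ and
\[
\sigma_r=\min\Big\{(3/2)^{1/N}\sigma_1,\ \sigma_1+\sum_{i=2}^r(4G(i))^{-1/N}\Big\}.
\]
As $\kappa^{1/N}\ge\delta w$, \eqref{blockSum} shows that $(\sigma_w/\sigma_1)^N\ge1+\Delta(w)$. Hence
\[
p(\Lambda_R)\le\kappa m\frac{(1+1/w)^N}{1+\Delta(w)}\le\kappa m\big(1-\Delta(w)/2+2^N/w\big).
\]
Together with $\mu^+\ge u(\Lambda_R)\nu_j$, this proves \eqref{stepB}.

For \eqref{stepC}, the distances $k\ge w$ are covered by \eqref{longRange}. Let $f_1,f_2$ depend on disjoint sets of sites and have norm one in $L^2(\mu^{\otimes m})$. Denote by $\pi_{i,A}$ the product with factor $\nu_i$ for $b\in A$ and factor $\mu$ for $b\notin A$. Then
\[
\mu_A\le(1-q)^{-m}\pi_{j,A}\le2\pi_{j,A},\qquad\pi_{j-1,A}\le e^{yV|A|}\mu^{\otimes m}.
\]
Under $\pi_{j,A}$, the functions $f_1$ and $f_2$ are independent given the blocks outside $A$. We bound the two conditional expectations by the Cauchy--Schwarz inequality and \eqref{chi}. A second application of the Cauchy--Schwarz inequality, to the blocks outside $A$, gives
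\begin{equation}\label{bilinear}
\mu_A(|f_1f_2|)\le2e^{\chi_jV|A|}\,\pi_{j-1,A}(f_1^2)^{1/2}\,\pi_{j-1,A}(f_2^2)^{1/2}\le2e^{(y+\chi_j)V|A|}.
\end{equation}
Call $D\subseteq\Lambda_R$ large if $\kappa|D|>2G(1)$. By Lemma~\ref{lemCost}(a), $u(D)=q^{|D|}$ unless $D$ is large. Formula \eqref{moebius} and its analogue for $Y_0$ give
\[
|\p(Y=A)-\p(Y_0=A)|\le\sum_{D\supseteq A,\ D\text{ large}}u(D).
\]
By \eqref{stepHyp}, $u(D)e^{(y+\chi_j)V|D|}\le e^{-2\kappa|D|}$. With \eqref{bilinear} we obtain
\begin{align}
|\mu^+(f_1f_2)-\mu^{\otimes m}(f_1f_2)|&\le2\sum_{D\text{ large}}2^{|D|}e^{-2\kappa|D|}\nonumber\\
&\le2e^{-2G(1)}\big((1+2e^{-\kappa})^m-1\big)\le8\zeta e^{-g(w)}.\label{perturbation}
\end{align}
Now let the two sets of sites have distance at least $k$, where $k<w$, and let $f_1,f_2$ also be centered under $\mu^{\otimes m}$. Proposition~\ref{propCF} gives $|\mu^{\otimes m}(f_1f_2)|\le\rho_\mu(k)$. We use \eqref{perturbation} for the pairs $(f_1,f_2)$, $(f_1,1)$ and $(1,f_2)$. It shows that the covariance under $\mu^+$ has modulus at most $\rho_\mu(k)+16\zeta e^{-g(w)}$. By \eqref{stepA}, both variances under $\mu^+$ are at least $1-\zeta$. Thus
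\[
e^{g(k)}\rho_{\mu^+}(k)\le\frac{\Theta(\mu)+16\zeta}{1-\zeta}\le\Theta(\mu)+20\zeta,
\]
which proves \eqref{stepC}.

\emph{Step 2: iteration.} Consider the two sequences $w_i=a^{3^i}$ with $a\in\{2,3\}$. Their intervals $(4w_i,w_i^2]$ together cover all large integers. Since $F(\infty)=\infty$, one of the sequences satisfies $\sum_i\Delta(w_i)=\infty$, and we fix it. Let $\zeta_i$ be the value of $\zeta$ for $w=w_i$. Choose $i_0$ so large that all $w_i$ with $i\ge i_0$ are admissible in Step~1 and $20\sum_{i\ge i_0}\zeta_i\le\delta$.

We start with $\mu=\nu_0$ on $\Lambda_{w_{i_0}}$ and apply Step~1 on consecutive scales. By \eqref{stepC}, $\Theta$ never exceeds $1/2+\delta<1$. By \eqref{stepA}, a bound $\mu\ge e^{-yV}\nu_l$ which holds at one stage holds at all later stages with $y+\delta$ in place of $y$. Here $V$ always denotes the current volume.

Put $y_0=0$ and $y_j=y_{j-1}+\chi_j+4\delta$. Suppose that we have reached $\mu\ge e^{-y_{j-1}V}\nu_{j-1}$. Then $\mu\ge e^{-xV}\nu_j$ with $x=y_{j-1}+1$. As long as $x\ge y_j$, we can apply Step~1 with $y=y_{j-1}+\delta$ and replace $x$ by $x^+$. This ends after finitely many steps, because $\sum_i\Delta(w_i)=\infty$ and $\sum_i1/w_i<\infty$. We have then reached $\mu\ge e^{-y_jV}\nu_j$.

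For $j=M$ we obtain a centered field $Z^M$ of signs on a cube $\Lambda_{L_M}$ with $\rho(k)\le e^{-g(k)}$ and
\[
\p(Z^M\equiv1)\ge\exp\{-y_ML_M^N\}\ge\exp\Big\{-\frac{5+\log M}{M}L_M^N\Big\}.
\]

\emph{Step 3: a single field.} Since $i_0$ can be increased, we may assume $L_{M+1}\ge2L_M$ for all $M\ge2$. Take the fields $Z^M$ independent. Put $Z=Z^2$ on $\Lambda_{L_2}$ and $Z=Z^M$ on $\Lambda_{L_M}\setminus\Lambda_{L_{M-1}}$ for $M\ge3$. Use independent symmetric signs at all other sites. Proposition~\ref{propCF} gives $\rho(k)\le e^{-g(k)}$, while
\[
0\le-L_M^{-N}\log\p\big(S(\Lambda_{L_M})=L_M^N\big)\le\sum_{l=2}^M2^{l-M}\,\frac{5+\log l}{l}\longrightarrow0.
\]
So (iii) fails.
\end{proof}

For regular rates a second construction gives a stationary field and a quantitative bound. We make an example on a cube which is empty with high probability, so that independent copies of it can be placed at every position.

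\begin{theorem}[A stationary example]\label{thmStationary}
Let $g$ be a rate such that $g(k)/k^N$ is non-decreasing. Put $k_L=\exp\{(\log\log L)^3\}$. There is a strictly stationary $\{0,1\}$-valued field $X$ on $\Z^N$ with $\E X(0)\le1/2$ and $\rho(k)\le e^{-g(k)}$ for all $k$, such that for all sufficiently large $L$
\begin{equation}\label{stationaryBound}
\p(X\equiv1\text{ on }\Lambda_L)\ge\exp\left\{-\frac{CL^N}{(1+F(L)-F(k_L))^N}\right\}.
\end{equation}
The constant $C$ depends only on $N$.
\end{theorem}

\begin{proof}
Fix a large $L$ with $\Phi:=F(L)-F(k_L)\ge1$. Put
\begin{gather*}
w=\lceil(\log L)^5\rceil,\qquad R=\lceil L/w\rceil,\qquad m=R^N,\qquad\lambda=2\log(4m),\\
t=\sqrt{2(N+3)\log L},\qquad M=\lceil2tw^{N/2}\rceil,\qquad K=g(w),\qquad\kappa=K(M^2+3).
\end{gather*}
Then $L\le Rw\le2L$ and $w\le k_L\le L$. The assumption on $g$ gives $g(k)\ge k^N$ and $\Phi\le wg(w)^{-1/N}\log L$. It follows that
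\begin{equation}\label{sizes}
\Phi\le\log L,\qquad w^N\le K\le(w\log L)^N,\qquad\log\kappa\le C\log\log L.
\end{equation}

Take $Y$ from Lemma~\ref{lemSet}. Let $\Gamma_b$, $b\in\Lambda_R$, take the values $j=0,\ldots,M$ with probabilities proportional to $e^{-\lambda j}$. Let $\xi(s)$, $s\in\Lambda_{Rw}$, be standard normal. All these objects are independent. For $s$ in block $b$ define
\[
H_b=\Gamma_b1_{\{b\in Y\}},\qquad W(s)=\xi(s)+w^{-N/2}H_b,\qquad X^L(s)=1_{\{W(s)>t\}}.
\]
We have $\p(H\ne0)\le me^{-\lambda-\kappa}\le e^{-\kappa}$ and $\p(\xi(s)>t)\le L^{-N-3}$. Hence, for large $L$,
\begin{equation}\label{sparse}
\sum_s\E X^L(s)\le(2L)^N(L^{-N-3}+e^{-\kappa})\le L^{-2}.
\end{equation}

\emph{Step 1: the field $X^L$ satisfies $\rho(k)\le e^{-g(k)}$.} By \eqref{longRange} it suffices to prove $\rho(1)\le e^{-K}$. Let $f$ be a function of $W$ with mean zero and variance one. Write $\E_h$ for the expectation given $H=h$. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
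\begin{equation}\label{gaussShift}
(\E_hf)^2\le\exp\Big\{\sum_b(h_b-h_b')^2\Big\}\,\E_{h'}f^2.
\end{equation}
Let $A$ be the support of $h$. Conditioning on $Y$ shows that
\[
\p(H=h)\le e^{-\lambda|A|}\,\p(H=h-1_A).
\]
For fixed $A$, the map $h\mapsto h-1_A$ is injective. We use \eqref{gaussShift} with $h'=h-1_A$ and $me^{1-\lambda}\le e^{-3}$ to get
\[
\sum_{h:\,|A|\ge K}\p(H=h)(\E_hf)^2\le\sum_{A:\,|A|\ge K}e^{(1-\lambda)|A|}\le\sum_{j\ge K}(me^{1-\lambda})^j\le2e^{-3K}.
\]
For $0<|A|<K$ we use \eqref{gaussShift} with $h'=0$. Since $\E_0f^2\le1/\p(H=0)\le2$,
\[
\sum_{h:\,0<|A|<K}\p(H=h)(\E_hf)^2\le2e^{KM^2-\kappa}=2e^{-3K}.
\]
Finally, $\E f=0$ and the Cauchy--Schwarz inequality give
\[
\p(H=0)(\E_0f)^2\le\frac{\p(H\ne0)}{\p(H=0)}\sum_{h\ne0}\p(H=h)(\E_hf)^2\le4e^{-3K}.
\]
So $\E[f\mid H]$ has variance at most $8e^{-3K}\le e^{-K}$. Functions of disjoint sets of sites are independent given $H$, so their covariance equals that of their conditional expectations. This proves $\rho(1)\le e^{-K}$.

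\emph{Step 2: the probability of a full cube.} Put $\eta=1/\log L$ and $a=\log(3/2)/(N\log\log L)$. Define $\sigma_1=\kappa^{-1/N}$ and
\begin{equation}\label{sigmaDef}
\sigma_r=\sigma_{r-1}+\min\{(4G(r))^{-1/N},\ a\sigma_{r-1}/r\},\qquad2\le r\le R.
\end{equation}
Then $\sigma_r/\sigma_d\le(r/d)^a$ for $d<r$, and in particular $\sigma_r\le r\sigma_1$. If $\sigma_r^N>\frac32\sigma_d^N$, it follows that $r/d>\log L$, and so $G(d)\le(d/r)^NG(r)\le\eta G(r)$. Thus Lemma~\ref{lemCost}(b) applies with $\ell=R$.

The sequence $r(4G(r))^{-1/N}$ is non-increasing and at most one, while $\sigma_r$ increases. Therefore the second entry of the minimum in \eqref{sigmaDef} is strictly smaller than the first exactly on an initial segment $2\le r\le r_0$. We set $r_0=1$ if this segment is empty. If $r_0\ge2$, then
\[
1>a\sigma_{r_0-1}=a\sigma_1\prod_{r=2}^{r_0-1}(1+a/r)\ge a\kappa^{-1/N}(r_0/2)^{a/2}.
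\]
By \eqref{sizes}, $\log r_0\le C(\log\log L)^2$. Hence $2(r_0+1)w\le k_L$ for large $L$. Now \eqref{blockSum}, with $r_1=r_0+1$ and $r_2=R$, gives $\sigma_R\ge\Phi/(16w)$. Consequently
\[
p(\Lambda_R)\le e^N(2R/\sigma_R)^N\le(64eL/\Phi)^N.
\]
Given $H\equiv M$, every $W(s)$ has mean at least $2t$. So $X^L\equiv1$ on $\Lambda_L$ with conditional probability at least $1/2$. Furthermore,
\[
m\lambda M\le CL^Nw^{-N/2}(\log L)^{3/2}\le CL^N(\log L)^{-N}\le CL^N/\Phi^N.
\]
We conclude that
\begin{equation}\label{fullCube}
\p(X^L\equiv1\text{ on }\Lambda_L)\ge\tfrac12\,e^{-p(\Lambda_R)-\lambda m}\big(\tfrac12e^{-\lambda M}\big)^m\ge\exp\{-CL^N/\Phi^N\}.
\end{equation}

\emph{Step 3: stationarity.} We superpose independent translates, a scheme which \citet[Remark~2.2]{bradley11} traces to Olshen. Fix a large $L_0$. For every $z\in\Z^N$ and every $L\ge L_0$ with $F(L)-F(k_L)\ge1$, let $X^{L,z}$ be a copy of $X^L$. Let $X^0$ be a field of independent Bernoulli variables with mean $1/4$. Take all these fields independent, and put
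\[
X(s)=\max\Big\{X^0(s),\ \max_{L,z}X^{L,z}(s-z)\Big\}.
\]
The field $X$ is strictly stationary. By \eqref{sparse}, $\E X(0)\le1/4+\sum_{L\ge L_0}L^{-2}\le1/2$. Step~1 and Proposition~\ref{propCF} give $\rho(k)\le e^{-g(k)}$. If $F(L)-F(k_L)\ge1$, then \eqref{stationaryBound} follows from \eqref{fullCube}. Otherwise it follows from $\p(X^0\equiv1\text{ on }\Lambda_L)=4^{-L^N}$.
\end{proof}

Under the assumption of Theorem~\ref{thmStationary}, the inequality in Theorem~\ref{thmCriterion}(ii) thus fails for a stationary field as soon as $F(L)-F(k_L)$ is unbounded. We do not know whether a stationary counterexample exists for every rate with $F(\infty)=\infty$.

We can now read off the best factor in the Bernstein inequality. Call a sequence $b_L\ge1$ \emph{admissible} for a class of fields if there are $A_1,A_2>0$ such that
\begin{equation}\label{admissible}
\p(|S(\Lambda_L)|\ge\epsilon)\le A_1\exp\left\{-\frac{A_2\epsilon^2}{L^N+\epsilon b_L}\right\}
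\end{equation}
for all fields in the class, all $L$ and all $\epsilon>0$.

\begin{corollary}\label{corSharp}
For the class of centered fields with $|Z(s)|\le1$ and $\alpha(k)\le e^{-g(k)}$, the smallest order of an admissible sequence, as $L\to\infty$, is
\[
b_L\asymp\begin{cases}
L^{N-\tau}&\text{if }g(k)=k^\tau,\ 0<\tau<N,\\
(\log L)^{N-\gamma}&\text{if }g(k)=k^N(\log ek)^\gamma,\ 0\le\gamma<N,\\
(\log\log L)^N&\text{if }g(k)=k^N(\log ek)^N,\\
1&\text{if }g(k)=k^N(\log ek)^\gamma,\ \gamma>N.
\end{cases}
\]
In the last three cases the order is the same for the subclass of strictly stationary fields with $\rho(k)\le e^{-g(k)}$.
\end{corollary}

\begin{proof}
In each case the stated order is that of $F(L)^N$, so it is admissible by Theorem~\ref{thmUpper}. The fourth case needs no lower bound. In the other cases we claim that, for large $L$, some field of the class satisfies
\begin{equation}\label{matching}
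\p(S(\Lambda_L)\ge L^N/2)\ge\exp\{-CL^N/F(L)^N\}.
\end{equation}
In the second and third cases $F(k_L)=o(F(L))$, and we take $Z=X-\E X(0)$ from Theorem~\ref{thmStationary}. In the first case let $Z$ vanish outside $\Lambda_L$ and equal a single variable $\xi$ on $\Lambda_L$, where $\p(\xi=1)=\p(\xi=-1)=e^{-g(L)}/2$ and $\xi=0$ otherwise. Then $\alpha(k)\le e^{-g(L)}$ for $k<L$, and $\alpha(k)=0$ for $k\ge L$. Since $g(L)\asymp L^N/F(L)^N$, \eqref{matching} holds.

Comparing \eqref{matching} with \eqref{admissible} at $\epsilon=L^N/2$ gives
\[
\frac{A_2L^N}{4+2b_L}\le\frac{CL^N}{F(L)^N}+\log A_1.
\]
As $F(L)\le L$ and $b_L\ge1$, this implies $F(L)^N\le Cb_L$.
\end{proof}

For exponential mixing on cubes with $\mathbf n=L^N$ points, and without a stationarity assumption, the factor $\mathbf n^{N/(N+1)}(\log\mathbf n)^N$ of \cite{vkf} can therefore be lowered to $\mathbf n^{(N-1)/N}$ if $N\ge2$ and to $\log\mathbf n$ if $N=1$, and no further.

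\appendix
\section{Appendix}

We have used a covariance inequality, the tensorization of the maximal correlation and the Brunn--Minkowski inequality.

\begin{proposition}[\cite{ibragimov}]\label{propCov}
If $\xi$ is bounded and $\cF$-measurable and $\xi'$ is bounded and $\cG$-measurable, then $|\Cov(\xi,\xi')|\le4\alpha(\cF,\cG)\|\xi\|_\infty\|\xi'\|_\infty$.
\end{proposition}

\begin{proposition}[\cite{csaki}; see Lemma~2.4 of \cite{bradley11}]\label{propCF}
Let $\cF_i,\cG_i$, $i\in\N$, be $\sigma$-algebras such that the $\sigma$-algebras $\cF_i\vee\cG_i$ are independent. Then $\rho(\bigvee_i\cF_i,\bigvee_i\cG_i)=\sup_i\rho(\cF_i,\cG_i)$.
\end{proposition}

\begin{proposition}[see \cite{gardner}]\label{propBM}
Non-empty compact sets $U,U'\subseteq\R^N$ satisfy $\vol(U+U')^{1/N}\ge\vol(U)^{1/N}+\vol(U')^{1/N}$.
\end{proposition}

\end{document}
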